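# Asymptotic Communication for Omniscience of Finite Linear Sources in Randomized Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the asymptotic communication for omniscience (CO) problem of a finite linear source, in which $n$ users hold a total of $m\ge\max\{n,d\}$ given linear combinations of $d$ packets. With high probability, it returns the exact minimum sum-rate, the fundamental partition and an optimal rate vector in $\tilde O(md^{\omega-1}+n^\omega)$ operations, where $\omega<2.38$ is an exponent of matrix multiplication. For $n\le d$, this is the cost of polylogarithmically many Gaussian eliminations of the input. The algorithm performs no submodular function minimization. It halves the rate unit repeatedly, and between halvings it replaces the source by one with $O(n)$ symbols. The output can be chosen to be the optimal rate vector of least weighted sum-rate, or the fairest one. The non-asymptotic problem is solved within the same bound.

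## I. Introduction

In communication for omniscience (CO) [1], each of $n$ users sees part of a random source, and the users broadcast until all of them know the whole source. Its main application is coded cooperative data exchange (CCDE) [2]. When users may hold coded packets, CCDE is described by a *finite linear source*. In the asymptotic model, packets may be split and rates may be fractional.

Ding, Chan, Zhou, Kennedy and Sadeghi [3], [4] gave the modified decomposition algorithm (MDA). It finds the minimum sum-rate, the fundamental partition and an optimal rate vector by $O(n^2)$ calls of submodular function minimization (SFM). Ding, Sadeghi and Rakotoarivelo [5] lowered the cost to that of $O(n)$ calls by using parametric SFM. The fastest SFM algorithms use $\tilde O(n^2)$ function values and $\tilde O(n^3)$ further operations [6], [7]. For a linear source with $m$ observations of $d$ packets, the best bound that we can assemble from these results is $\tilde O(n^2md^{\omega-1}+n^4)$; see Section VI. For sources defined by graphs with polynomially bounded weights, the sum-rate and the partition can be found in almost linear time [8], but that method depends on network flows.

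Algebraic methods are known for integer rates. Random linear coding solves the non-asymptotic problem [9], [10], and an integral Dilworth truncation can be computed by intersecting subspaces with a random subspace [11], [12]. Fractional rates can be made integral by splitting every packet into $q$ chunks. However, $q$ may be as large as $n-1$, and splitting multiplies the cost of elimination by $q^\omega$.

In this paper, we avoid that factor and solve the asymptotic problem exactly in $\tilde O(md^{\omega-1}+n^\omega)$ operations. When $m$ and $d$ are proportional to $n$, the exponent falls from $\omega+2$ to $\omega$. We keep the outer iteration of MDA and replace its inner routine by an algebraic scaling algorithm (AlgScale). We also strengthen the output: it is the optimal rate vector nearest to a prescribed integer vector, which covers both weighted sum-rates and fairness. Unlike MDA, our algorithm needs the matrices of a linear source, and it may fail with a small prescribed probability.

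Scaling with a proximity bound is a classical technique [13]. Random matrix representations have also been used to compress combinatorial instances [14]. Our contribution is to carry a small representation of the rate region from each scale to the next.

## II. System Model

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of users, and let $H(X)$ be the joint entropy of the users in $X\subseteq V$. We write $r(X)=\sum_{i\in X}r_i$, $\chi_i$ for a unit vector and $\mathbf 1$ for the all-one vector. A rate vector $r$ is *achievable* if [1]
$$r(X)\ge H(V)-H(V\setminus X)\quad\text{for all }X\subsetneq V.$$

### A. Asymptotic and Non-asymptotic Models

The minimum of $r(V)$ over achievable real vectors is $R_{\rm ACO}$, and the minimum over achievable integer vectors is $R_{\rm NCO}$. In either model, the vectors attaining the minimum are called *optimal*.

### B. Finite Linear Sources

Let $\mathbb F$ be a finite field and let $\mathsf W$ be uniform on $\mathbb F^d$. User $i$ observes $A_i\mathsf W$, and the matrices $A_i$ are the input. They have $m$ rows in total; by adding zero rows we assume $m\ge\max\{n,d\}$. In units of $\log|\mathbb F|$, the entropy $H(X)$ is the rank of the rows held by $X$.

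We count field operations, draws of random field elements and operations on integers of $O(\log m)$ bits. Fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations. The notation $\tilde O$ hides powers of $\log(m/\delta)$, where $\delta$ is the failure probability.

**Example II.1.** Three users observe $\mathsf W_1$, $\mathsf W_2$ and $\mathsf W_1+\mathsf W_2$. Every two users must together send at least one packet. Hence $R_{\rm ACO}=\frac32$, attained by $(\frac12,\frac12,\frac12)$, whereas $R_{\rm NCO}=2$.

## III. Preliminaries

This section states the known results that we use.

### A. Dilworth Truncation and Base Polytopes

Let $f$ be defined on the nonempty subsets of $V$ and satisfy the submodular inequality for intersecting pairs. For a partition $\mathcal P$, put $f[\mathcal P]=\sum_{C\in\mathcal P}f(C)$. The *Dilworth truncation* $\hat f(X)$ is the minimum of $f[\mathcal P]$ over partitions of $X$, with $\hat f(\emptyset)=0$. The following facts are in [15], [16].

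**(F1)** The function $\hat f$ is submodular. The systems $r(X)\le f(X)$ and $r(X)\le\hat f(X)$, $X\ne\emptyset$, define the same polyhedron. On it, the maximum of $r(V)$ is $\hat f(V)$, and the maximizers form the *base polytope* $B$. If $f$ is integer-valued, the intersection of the polyhedron with any integer box has integer vertices.

**(F2)** If $y,z\in B$ and $z_i>y_i$, there is $k$ with $z_k<y_k$ such that $z-\epsilon(\chi_i-\chi_k)$ and $y+\epsilon(\chi_i-\chi_k)$ lie in $B$ for all small $\epsilon>0$.

**(F3)** If $y$ is the point of $B$ nearest to $p$ in Euclidean distance, then $y(S)=\hat f(S)$ for every set $S=\{i:y_i-p_i\le\theta\}$.

### B. Minimum Sum-rate and Fundamental Partition

For a sum-rate estimate $\alpha$, it is convenient to use the *level* $\lambda=H(V)-\alpha$. Put $f_\lambda(X)=H(X)-\lambda$, and let $B_\lambda$ be its base polytope. For partitions of $V$ with at least two blocks, define
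$$\lambda(\mathcal P)=\frac{H[\mathcal P]-H(V)}{|\mathcal P|-1},\qquad I=\min_{\mathcal P}\lambda(\mathcal P).$$
The finest minimizer is the *fundamental partition* $\mathcal P^*$.

**(F4)** [3], [4] We have $R_{\rm ACO}=H(V)-I$ and $R_{\rm NCO}=H(V)-\lfloor I\rfloor$. The optimal vectors are the points of $B_I$ and the integer points of $B_{\lfloor I\rfloor}$, respectively.

We also write
$$\mathcal R(\lambda)=\{r\ge0: r(X)\le H(X)-\lambda\text{ for all }X\ne\emptyset\}.$$
If $\lambda\le\min_iH(\{i\})$, deleting a user from a partition does not increase its $f_\lambda$-value. So $\hat f_\lambda$ is nondecreasing and $B_\lambda\subseteq\mathcal R(\lambda)$.

### C. Subspace Arrangements

An *arrangement* $\mathcal L=(L_i)_{i\in V}$ consists of subspaces of $\mathbb K^D$, for a finite field $\mathbb K$, each stored by a basis. Put $L_X=\sum_{i\in X}L_i$ and
$$P(\mathcal L)=\{x\ge0:x(X)\le\dim L_X\text{ for all }X\subseteq V\}.$$
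All random choices below are uniform and independent.

**(F5)** A nonzero polynomial of degree $s$ vanishes at a random point with probability at most $s/|\mathbb K|$ [17].

**(F6)** An integer vector $x\ge0$ lies in $P(\mathcal L)$ if and only if one can choose $x_i$ vectors from each $L_i$ so that all chosen vectors are linearly independent [18]. In that case, by (F5), a random choice is independent with probability at least $1-D/|\mathbb K|$.

**(F7)** The reduced echelon form of an $s\times t$ matrix can be computed in $O(st\min\{s,t\}^{\omega-2})$ operations [19]. It gives the basis of columns selected by a left-to-right scan, and the coordinates of all columns in that basis.

## IV. Algorithm

Fix a preferred rate vector $p\in\mathbb Z^n$. We work in a smallest extension $\mathbb K$ of $\mathbb F$ with at least $C_0m^7/\delta$ elements, where $C_0$ is a large absolute constant. Extending the field changes no rank.

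A *window* $\mathcal W=(\mathcal L,a,\mu,\eta)$ consists of an arrangement, a step $\eta=2^{-j}$, a nonnegative corner $a\in\eta\mathbb Z^V$ and a level $\mu\in\eta\mathbb Z$. The set $a+\eta P(\mathcal L)$ will be a part of $\mathcal R(\mu)$. The initial window $\mathcal W_0$ has the row spaces of the $A_i$ as its arrangement, with $a=0$, $\mu=0$ and $\eta=1$. We use four operations.

- **Split** replaces each $L_i$ by $L_i\oplus L_i\subseteq\mathbb K^{2D}$ and halves $\eta$.
- **Cut$_t$** draws a random $t\times D$ matrix $T$, replaces each $L_i$ by $L_i\cap\ker T$, and adds $t\eta$ to $\mu$.
- **Crop$_{a',b'}$** is defined for $a\le a'\le b'$ in $\eta\mathbb Z^V$. It draws $(a_i'-a_i)/\eta$ random vectors from each $L_i$; call their collection $S$. It then draws $(b_i'-a_i')/\eta$ further vectors from each $L_i$. Their images in $\mathbb K^D/\operatorname{span}S$ span the new $L_i$. The new ambient space is the sum of the new subspaces, and the new corner is $a'$.
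- **Read** draws $\dim L_i$ random vectors from each $L_i$ and gives the $k$th one the key $a_i+k\eta-p_i$. It scans all vectors by increasing key, smaller user index first in a tie, and keeps each vector that is independent of those already kept. If $x_i$ vectors of user $i$ are kept, it returns $a+\eta x$.

Split is ordinary packet splitting. Crop commits the rates $a'$ by a random transmission and retains only what is needed to choose rates between $a'$ and $b'$. This cancels the growth caused by Split.

> **Algorithm 1: MDA with algebraic scaling**
>
> 1. Let $\mathcal P$ be the partition of $V$ into singletons.
> 2. Set $\lambda\leftarrow\lambda(\mathcal P)$, $\alpha\leftarrow H(V)-\lambda$ and $(r,\mathcal P')\leftarrow\mathrm{AlgScale}(\lambda)$.
> 3. If $\mathcal P'=\mathcal P$, return $\alpha$, $\mathcal P$ and $r$. Otherwise set $\mathcal P\leftarrow\mathcal P'$ and go to step 2.

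> **Algorithm 2: AlgScale**, for a rational $\lambda\ge0$ with denominator at most $n$
>
> 1. Give every user with $H(\{i\})\le\lambda$ the rate $H(\{i\})-\lambda$ and the block $\{i\}$. Continue with the other users, if any.
> 2. Set $J\leftarrow\lceil\log_2(4n^5)\rceil$ and $\mathcal W\leftarrow\mathrm{Cut}_{\lfloor\lambda\rfloor}(\mathcal W_0)$.
> 3. For $j=0,\dots,J$, with $a,\mu,\eta$ always referring to the current $\mathcal W$:
>    - (a) Set $z^-\leftarrow\mathrm{Read}(\mathcal W)$ and $z^+\leftarrow\mathrm{Read}(\mathrm{Cut}_1(\mathcal W))$. If $j=J$, go to step 4.
>    - (b) Set $a'\leftarrow\max\{a,z^--3\eta\mathbf 1\}$ coordinatewise and $b'\leftarrow z^++3\eta\mathbf 1$.
>    - (c) Set $\mathcal W\leftarrow\mathrm{Split}(\mathrm{Crop}_{a',b'}(\mathcal W))$.
>    - (d) If $\mu+\eta\le\lambda$, set $\mathcal W\leftarrow\mathrm{Cut}_1(\mathcal W)$.
> 4. Let $r_i$ be the fraction with denominator at most $n^2$ that is nearest to $z_i^-$.
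> 5. Apply $\mathrm{Crop}_{z^+,\,z^++\eta\mathbf 1}$ to $\mathcal W$. Put two users in the same block if their new subspaces are equal.
> 6. Return the rates and the blocks.

### A. Asymptotic Model

The main result is the following theorem, proved in Appendix A.

**Theorem IV.1.** *Let a finite linear source be given by its matrices, let $p\in\mathbb Z^n$ have entries polynomially bounded in $m$, and let $0<\delta<\frac12$. With probability at least $1-\delta$, all of the following hold.*

1. *Algorithm 1 returns exactly the minimum sum-rate $R_{\rm ACO}$, the fundamental partition $\mathcal P^*$ and the optimal rate vector nearest to $p$.*
2. *The estimate $\alpha$ never decreases, and it reaches $R_{\rm ACO}$ in $O(\log(nd))$ iterations.*
3. *The algorithm uses $\tilde O(md^{\omega-1}+n^\omega)$ operations.*

We abort any run that exceeds this bound or meets an undefined operation. The bound then holds for every run.

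**Example IV.2.** In the example of [3], five users hold the packets indexed by $\{1,3,5,6\}$, $\{1,4,8\}$, $\{2,3,5,6,7,8\}$, $\{1,3,6,7,8\}$ and $\{2,4,6\}$. Algorithm 1 visits the levels $\frac{13}4$ and $\frac52$. It returns $R_{\rm ACO}=\frac{11}2$ and $\mathcal P^*=\{\{1,3,4\},\{2\},\{5\}\}$.

Take $p=-9\,(5,3,2,1,4)$. In the second call of AlgScale, iteration $0$ reads $z^-=(0,1,2,3,0)$ and $z^+=(0,0,2,2,0)$. Iteration $1$ reads $z^-=(0,\frac12,2,\frac52,\frac12)$. The last rate is not between its two earlier values, which is why step 3(b) leaves a margin. With $p=0$, the output is $(\frac32,\frac12,\frac32,\frac32,\frac12)$.

### B. Non-asymptotic Model

Once $I$ is known, compute $\mathrm{Read}(\mathrm{Cut}_{\lfloor I\rfloor}(\mathcal W_0))$ with all users present. The partition $\{\{i\},V\setminus\{i\}\}$ shows that $I\le H(\{i\})$, so $B_{\lfloor I\rfloor}\subseteq\mathcal R(\lfloor I\rfloor)$. By (F4) and Lemma A.3, with probability at least $1-\delta$ the result is an optimal integer vector nearest to $p$. This takes $\tilde O(md^{\omega-1})$ further operations.

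## V. Minimum Weighted Sum-rate and Fairness

**Theorem V.1.** *Let $w_{\phi_1}\le\dots\le w_{\phi_n}$ be weights, where $\phi$ orders $V$, and put $p_{\phi_k}=-(d+1)k$. For a finite linear source, in either model, the optimal vector nearest to $p$ minimizes $w^{\mathsf T}r$ among the optimal vectors.*

*Proof.* Let $\lambda\in\{I,\lfloor I\rfloor\}$ and let $y\in B_\lambda$ be nearest to $p$. Since $0\le y_i\le d$, the numbers $y_{\phi_k}-p_{\phi_k}$ increase strictly with $k$. By (F3), $y(V_k)=\hat f_\lambda(V_k)$ for every $V_k=\{\phi_1,\dots,\phi_k\}$. For $r\in B_\lambda$,
$$w^{\mathsf T}r=w_{\phi_n}\hat f_\lambda(V)-\sum_{k<n}(w_{\phi_{k+1}}-w_{\phi_k})\,r(V_k),$$
and $y$ maximizes every $r(V_k)$. If $\lambda$ is an integer, then $y$ is integral, so it is also the nearest integer point. ∎

For $p=0$, Theorem IV.1 gives the minimum-norm point of $B_I$. This is Fujishige's lexicographically optimal base [15]: it maximizes the smallest rate, then the second smallest, and so on. Thus the fairest optimal vector costs no more than any other.

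## VI. Complexity

The iteration bound in Theorem IV.1 also applies to the original MDA, which therefore needs only $\tilde O(n)$ SFM calls on a linear source. The weakly polynomial algorithm of [6] evaluates its function on $\tilde O(n)$ chains of sets per call, and one elimination gives all the ranks on a chain. The table allows both savings.

| Method | Operations | For $m,d=\Theta(n)$ |
|---|---|---|
| Full packet splitting and algebraic truncation [11], [12] | $\tilde O(n^\omega md^{\omega-1})$ | $\tilde O(n^{2\omega})$ |
| MDA [3] with fast SFM [6] | $\tilde O(n^2md^{\omega-1}+n^4)$ | $\tilde O(n^{\omega+2})$ |
| Theorem IV.1 | $\tilde O(md^{\omega-1}+n^\omega)$ | $\tilde O(n^\omega)$ |

Our first term matches the cost of a basic problem in linear algebra. Suppose that user 1 holds all packets and every other $A_i$ is a $d\times d$ matrix. Then $R_{\rm ACO}=0$ if and only if all these matrices are nonsingular. Testing them by fast elimination costs $O(nd^\omega)=O(md^{\omega-1})$ operations. For $n\le d$, a polynomial improvement of Theorem IV.1 on these inputs would therefore improve on that test.

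## VII. Conclusion

For finite linear sources, the asymptotic CO problem can be solved exactly, with high probability, in $\tilde O(m^\omega)$ operations. The same bound covers weighted and fair rate allocation. We leave open whether the term $n^\omega$ can be removed when users greatly outnumber packets, and whether the bound can be attained deterministically.

## Appendix A: Proof of Theorem IV.1

### A. Proximity

The first lemma is a standard uncrossing property; see [20].

**Lemma A.1.** *Let $\emptyset\ne X\subseteq Y$. Let $\mathcal P$ attain $\hat f_\lambda(X)$ with the largest number of blocks, and let $\mathcal Q$ attain $\hat f_\lambda(Y)$. Then every block of $\mathcal P$ lies in a block of $\mathcal Q$.*

*Proof.* Suppose that $C\in\mathcal P$ meets exactly the blocks $Y_1,\dots,Y_s$ of $\mathcal Q$, with $s\ge2$. The choice of $\mathcal P$ gives $f_\lambda(C)<\sum_tf_\lambda(C\cap Y_t)$. Adding the $Y_t$ to $C$ one at a time, submodularity gives
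$$f_\lambda\Big(\bigcup_tY_t\Big)\le f_\lambda(C)+\sum_t\big(f_\lambda(Y_t)-f_\lambda(C\cap Y_t)\big)<\sum_tf_\lambda(Y_t).$$
This contradicts the optimality of $\mathcal Q$. ∎

Taking $Y=X$ shows that there is a unique finest minimizer, which we call $\mathcal P_\lambda(X)$. The lemma also shows that $|X|-|\mathcal P_\lambda(X)|$ is nondecreasing in $X$.

Let $y(\lambda)$ be the point of $B_\lambda$ nearest to $p$. For $\eta=2^{-j}$ and $\mu\in\eta\mathbb Z$, let $z_\eta(\mu)$ be the point of $B_\mu\cap\eta\mathbb Z^V$ nearest to $p$, taking the lexicographically largest one in a tie. It exists by (F1). The next lemma adapts known arguments for monotonicity [21], [5] and proximity [13].

**Lemma A.2.** *(a) Every coordinate of $y(\lambda)+\lambda\mathbf 1$ is nondecreasing in $\lambda$. (b) $\|z_\eta(\mu)-y(\mu)\|_\infty<\eta$.*

*Proof.* (a) Put $G_\lambda(X)=\hat f_\lambda(X)+\lambda|X|$. This is continuous and piecewise linear in $\lambda$, with slope $|X|-|\mathcal P_\lambda(X)|$ away from its breakpoints. Hence, for $\lambda<\lambda'$, the set function $G_{\lambda'}-G_\lambda$ is nondecreasing.

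Let $u=y(\lambda)+\lambda\mathbf 1$ and $u'=y(\lambda')+\lambda'\mathbf 1$, and suppose that $u_i'<u_i$. Put $\theta=u_i'-p_i$, $S=\{k:u_k-p_k\le\theta\}$ and $S'=\{k:u_k'-p_k\le\theta\}$. By (F3) and submodularity,
$$\begin{aligned}u(S'\setminus S)&\le G_\lambda(S\cup S')-G_\lambda(S)\le G_\lambda(S')-G_\lambda(S\cap S')\\&\le G_{\lambda'}(S')-G_{\lambda'}(S\cap S')\le u'(S'\setminus S).\end{aligned}$$
But $S'\setminus S$ contains $i$, and $u_k'<u_k$ for all its members. This is a contradiction.

(b) Write $y=y(\mu)$, $z=z_\eta(\mu)$, $\bar y=y-p$ and $\bar z=z-p$. Suppose that $z_i\ge y_i+\eta$, and take $k$ from (F2). The optimality of $y$ gives $\bar y_i\ge\bar y_k$. All constraint slacks at $z$ are multiples of $\eta$, so $z-\eta(\chi_i-\chi_k)\in B_\mu$. The optimality of $z$ then gives $\bar z_k\ge\bar z_i-\eta$. Thus
$$\bar y_k>\bar z_k\ge\bar z_i-\eta\ge\bar y_i\ge\bar y_k,$$
which is impossible. If $z_i\le y_i-\eta$, apply (F2) with the two points exchanged. The same argument gives $\bar z_k\le\bar z_i+\eta\le\bar y_i\le\bar y_k<\bar z_k$, again a contradiction. ∎

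### B. Operations on Windows

Over a field of polynomial size, we cannot take a union bound over all $2^n$ ranks. We show instead that a window contains only feasible points, and that it retains a short list of points fixed in advance.

A window $(\mathcal L,a,\mu,\eta)$ is *sound* if $a+\eta P(\mathcal L)\subseteq\mathcal R(\mu)$. It *holds* a pair $(v,\nu)$ if $v\ge a$, $\nu\ge\mu$ and
$$v+(\nu-\mu)\chi_i\in a+\eta P(\mathcal L)\quad\text{for every }i\in V.\tag{1}$$
The window $\mathcal W_0$ is sound, and it holds every pair with $\nu\ge0$ and $v\in\mathcal R(\nu)$. Split does not change $a+\eta P(\mathcal L)$, so it preserves both properties.

**Lemma A.3.** *Suppose that a sound window in dimension $D$ holds $(v,\nu)$, and that $|\mathbb K|>nD$. Each of the following fails with probability at most $n(n+1)D(D+n)/|\mathbb K|$.*

*(a) If $\nu\ge\mu+t\eta$, the result of $\mathrm{Cut}_t$ is sound and holds $(v,\nu)$.*

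*(b) If $a\le a'\le v$ and $v+(\nu-\mu)\mathbf 1\le b'$, the result of $\mathrm{Crop}_{a',b'}$ is sound and holds $(v,\nu)$.*

*(c) If $\nu=\mu$ and $v=z_\eta(\mu)$, then Read returns $v$.*

*Proof.* In (a) and (b), let $\mathcal L'$ be the new arrangement.

(a) This is a quantitative form of Lovász's construction [11]. We may assume $t\ge1$. By (F1), the polytope
$$Q=\{x\ge0:x(X)\le\dim L_X-t\text{ for all }X\ne\emptyset\}$$
has integer vertices. By (1), it contains the $n$ points $(v-a+(\nu-\mu-t\eta)\chi_k)/\eta$. We need these points to lie in $P(\mathcal L')$. By Carathéodory's theorem, it suffices to show this for at most $n(n+1)$ vertices of $Q$, chosen before $T$ is drawn.

Fix such a vertex $x$. Then $x+t\chi_i\in P(\mathcal L)$ for every $i$. By (F6) and a union bound over $i$, there exist

- a collection $S$ with $x_k$ vectors from each $L_k$, and
- for each $i$, a $D\times t$ matrix $C_i$ with columns in $L_i$,

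such that, for each $i$, $S$ together with the columns of $C_i$ is independent. On the space of matrices $T$ that vanish on $S$, each $\det(TC_i)$ is a nonzero polynomial of degree $t$. Since $nt<|\mathbb K|$, some $T_0$ in that space makes all of them nonzero.

For an arbitrary $T$ and a vector $s\in S$ chosen from $L_i$, put
$$s(T)=\det(TC_i)\,s-C_i\operatorname{adj}(TC_i)\,Ts.$$
This vector lies in $L_i\cap\ker T$, and its entries have degree at most $t$ in $T$. The vectors $s(T_0)$ are nonzero multiples of the vectors $s$. So some maximal minor of $(s(T))_{s\in S}$ is a nonzero polynomial of degree at most $tD$.

By (F5), this minor and all $\det(TC_i)$ are nonzero, except with probability $t(D+n)/|\mathbb K|$. In that event $x\in P(\mathcal L')$ by (F6). A union bound over the chosen vertices, with $t\le D$, gives the stated probability.

In the same event, $T$ has rank $t$ on every $L_i$. So $\dim L_X'\le\dim L_X-t$ for $X\ne\emptyset$, and $P(\mathcal L')\subseteq Q$. For $x'\in Q$ and $i\in X$, apply the old soundness to $x'+t\chi_i$. It gives $(a+\eta x')(X)\le H(X)-\mu-t\eta$. Hence the new window is sound.

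(b) Put $e=(a'-a)/\eta$. The polytope
$$Q=\{x:0\le x\le(b'-a')/\eta,\ e+x\in P(\mathcal L)\}$$
has integer vertices and contains the $n$ points $(v-a'+(\nu-\mu)\chi_k)/\eta$. Again it suffices to retain $n(n+1)$ vertices. For such a vertex $x$, take $S$ together with the first $x_i$ further vectors of each user. By (F6), they are independent except with probability $D/|\mathbb K|$. Then $x\in P(\mathcal L')$, and $S$ is independent.

Conversely, let $x'$ be any vertex of $P(\mathcal L')$. It is integral, so (F6) gives independent vectors in the quotient space, $x_i'$ of them from each $L_i'$. Their lifts to the $L_i$, together with $S$, are independent. Thus $e+x'\in P(\mathcal L)$, and soundness follows by convexity.

(c) For small $\epsilon>0$, the point $v$ is the unique minimizer of $c(r)=\|r-p\|^2-\sum_i\epsilon^ir_i$ on $B_\mu\cap\eta\mathbb Z^V$. Give the $k$th vector of user $i$ the weight
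$$2\eta(a_i+k\eta-p_i)-\eta^2-\eta\epsilon^i.$$
This is the change in $c$ when $r_i$ moves from $a_i+(k-1)\eta$ to $a_i+k\eta$. Read scans by increasing weight, so it selects a minimum-weight basis among the drawn vectors.

By (F6), the set $S_v$ formed by the first $(v_i-a_i)/\eta$ vectors of each user is independent, except with probability $D/|\mathbb K|$. The output $r$ then satisfies $r(V)\ge v(V)=\hat f_\mu(V)$. Soundness forces equality, so $r\in B_\mu$ and $S_v$ is also a basis. The weights of each user increase with $k$, and therefore
$$c(r)-c(a)\le\text{weight of the selected basis}\le\text{weight of }S_v=c(v)-c(a).$$
Hence $r=v$. ∎

### C. Correctness and Cost of AlgScale

**Lemma A.4.** *Except with probability $O(m^6\log m)/|\mathbb K|$, AlgScale$(\lambda)$ returns $y(\lambda)$ and $\mathcal P_\lambda(V)$ in $\tilde O(md^{\omega-1}+n^\omega)$ operations over $\mathbb K$.*

*Proof.* If $H(\{i\})\le\lambda$, separating $i$ from its block never increases the $f_\lambda$-value of a partition. So $\{i\}\in\mathcal P_\lambda(V)$, and $\hat f_\lambda(X)=f_\lambda(\{i\})+\hat f_\lambda(X\setminus\{i\})$ whenever $i\in X$. Thus $B_\lambda$ is the product of the point $f_\lambda(\{i\})$ and the base polytope of the other users. This justifies step 1. From now on, $V$ denotes the remaining users, so $|V|\le n$ and $H(\{i\})\ge\lfloor\lambda\rfloor+1$.

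Define
$$\eta_j=2^{-j},\qquad\mu_j=\eta_j\lfloor\lambda/\eta_j\rfloor,\qquad\nu_j=\mu_j+\eta_j,$$
$$z_j^-=z_{\eta_j}(\mu_j),\qquad z_j^+=z_{\eta_j}(\nu_j).$$
These depend only on the input. The intervals $[\mu_j,\nu_j]$ are nested, and $\nu_0\le\min_iH(\{i\})$. Hence $z_j^-\in\mathcal R(\mu_j)$ and $z_j^+\in\mathcal R(\nu_j)$.

*A test for the partition.* Distinct values of $f_\lambda[\mathcal P]$ differ by at least $1/n$. Also
$$f_{\nu_J}[\mathcal P]=f_\lambda[\mathcal P]-(\nu_J-\lambda)|\mathcal P|,\qquad0<\nu_J-\lambda<n^{-2}.$$
So $\mathcal P_\lambda(V)$ is the unique minimizer at level $\nu_J$.

Call a nonempty set $X$ *tight* if $z_J^+(X)=f_{\nu_J}(X)$. All blocks of $\mathcal P_\lambda(V)$ are tight, and submodularity makes the union of two intersecting tight sets tight. A tight set meeting two blocks would therefore give a second minimizer. Hence two users share a block if and only if they lie in a common tight set. All slacks are multiples of $\eta_J$, so for $i\ne k$,
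$$z_J^++\eta_J(\chi_i+\chi_k)\in\mathcal R(\mu_J)\iff i,k\text{ lie in different blocks}.\tag{2}$$

*The invariant.* The *targets of stage $j$* are $(z_j^-,\mu_j)$ and $(z_j^+,\nu_j)$. Stage $J$ has the additional targets $(z_J^++\eta_J(\chi_i+\chi_k),\mu_J)$ for $i,k$ in different blocks. Assume that no application of Lemma A.3 below fails. We claim that iteration $j$ starts with a sound window of level $\mu_j$ and step $\eta_j$ that holds all targets of stages $j,\dots,J$.

For $j=0$, this follows from Lemma A.3(a) applied to $\mathcal W_0$. Suppose that it holds for $j$. By Lemma A.3(a) and (c), step 3(a) returns $z_j^-$ and $z_j^+$.

Let $(v,\nu)$ be $(z_l^-,\mu_l)$ or $(z_l^+,\nu_l)$ with $l>j$. Since $\mu_j\le\nu\le\nu_j$, Lemma A.2 gives
$$v\ge y(\nu)-\eta_j\mathbf 1\ge y(\mu_j)-2\eta_j\mathbf 1\ge z_j^--3\eta_j\mathbf 1$$
and
$$v+(\nu-\mu_j)\mathbf 1\le y(\nu)+(\nu-\mu_j+\eta_j)\mathbf 1\le y(\nu_j)+2\eta_j\mathbf 1\le z_j^++3\eta_j\mathbf 1.$$
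An additional target $(v,\mu_J)$ satisfies $v\ge z_J^+$ and $v+\mu_J\mathbf 1\le z_J^++\nu_J\mathbf 1$, so it obeys the same two outer bounds. Every held target also satisfies $v\ge a$.

Lemma A.3(b) therefore applies to all later targets in step 3(c). Step 3(d) brings the level to $\mu_{j+1}$. All later targets have level at least $\mu_{j+1}$, so Lemma A.3(a) applies to them. This proves the claim.

*The rates.* By Lemma A.2(a), the vector $y(\lambda)-y(\mu_J)+(\lambda-\mu_J)\mathbf 1$ is nonnegative. Its sum is at most $n\eta_J$, because $\hat f_\lambda(V)\le\hat f_{\mu_J}(V)$. With Lemma A.2(b),
$$\|z_J^--y(\lambda)\|_\infty<(n+1)\eta_J\le\tfrac12n^{-4}.$$
If $S'\subsetneq S$ are consecutive sets in (F3), then for $i\in S\setminus S'$,
$$y_i(\lambda)=p_i+\frac{\hat f_\lambda(S)-\hat f_\lambda(S')-p(S\setminus S')}{|S\setminus S'|}.$$
This number has denominator at most $n^2$. Distinct fractions of this kind differ by at least $n^{-4}$, so step 4 recovers $y(\lambda)$. It can be carried out by continued fractions.

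*The blocks.* In step 5, Lemma A.3(b) applies to $(z_J^+,\nu_J)$ and to the additional targets. Each new subspace is spanned by one vector, and this vector is nonzero because the window holds $(z_J^+,\nu_J)$. For users in different blocks, the additional target shows that their two vectors are independent. For users in the same block, soundness and (2) show that they are dependent. So step 5 returns $\mathcal P_\lambda(V)$.

*Size and failure probability.* Since $z_j^+(V)\le z_j^-(V)$, step 3(b) gives
$$(b'-a')(V)/\eta_j\le6n.$$
After step 3(c), both $D$ and $\sum_i\dim L_i$ are therefore at most $12n$. In particular, $D=O(m)$ throughout.

There are $O(n^2)$ targets and $O(\log n)$ window operations. Condition on the earlier random choices and apply Lemma A.3 to each operation and each target concerned. The total failure probability is $O(m^6\log m)/|\mathbb K|$.

*Cost.* A Crop draws at most $D+6n$ vectors, because $(a'-a)/\eta\in P(\mathcal L)$. Let $K$ be the sum of $D$ and the numbers of stored and drawn vectors in an operation. Its parts have the following costs.

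- Drawing $k$ vectors from $L_i$ is a matrix product of cost $O((k+\dim L_i)D^{\omega-1})$.
- Read sorts the drawn vectors and computes one echelon form.
- Crop computes one echelon form with $S$ placed first, and deletes the coordinates belonging to $S$. It then extracts a basis for each user.
- Cut multiplies $T$ by all stored vectors at once. For each user, it finds the kernel of a $t\times\dim L_i$ matrix and maps it back into $L_i$. Since $t\le\dim L_i\le D$, this last step costs $O(\dim L_i\cdot D^{\omega-1})$ per user.
- Split only copies entries.

By (F7), every window operation costs $\tilde O(KD^{\omega-1})$. Up to the end of the first Crop, there are $O(1)$ operations, with $D=d$ and $K=O(m)$. The remaining $O(\log n)$ operations have $D,K=O(n)$. The initial bases cost $O(md^{\omega-1})$. In step 5, the lines are compared by normalizing and sorting their generators, at cost $\tilde O(n^2)$. ∎

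### D. The Outer Iteration

*Proof of Theorem IV.1.* Suppose first that all calls of AlgScale succeed. Every $\lambda(\mathcal P)$ is at least $I\ge0$ and has denominator less than $n$. For $|\mathcal P|\ge2$,
$$f_\lambda(V)-f_\lambda[\mathcal P]=(|\mathcal P|-1)(\lambda-\lambda(\mathcal P)).\tag{3}$$
Let $\lambda_t$ be the level in call $t=0,1,\dots$, and let $\mathcal Q_t$ be the partition returned. Put $k_t=|\mathcal Q_t|-1$ and $g_t=f_{\lambda_t}(V)-\hat f_{\lambda_t}(V)$.

If $\lambda_t>I$, then (3) gives $g_t>0$, $k_t\ge1$ and $\lambda(\mathcal Q_t)=\lambda_t-g_t/k_t$. So the algorithm continues and $\alpha$ increases.

If $\lambda_t=I$, the minimizers of $f_I[\mathcal P]$ are $\{V\}$ and the minimizers of $\lambda(\mathcal P)$. Hence $\mathcal Q_t=\mathcal P^*$, and the algorithm stops after at most one more call. By (F4) and Lemma A.4, its outputs are correct.

We count the calls by Radzik's argument for the discrete Newton method [22]. If $g_t>0$, evaluating $\mathcal Q_{t+1}$ at level $\lambda_t$ gives $g_t\ge g_{t+1}+k_{t+1}g_t/k_t$. Thus
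$$\frac{g_{t+1}}{g_t}+\frac{k_{t+1}}{k_t}\le1,\qquad\text{and so}\qquad g_{t+1}k_{t+1}\le\frac{g_tk_t}4.$$
We have $g_0k_0\le n^2d$, and a positive $g_t$ is at least $1/n$. There are therefore at most $\log_4(n^3d)+3$ calls.

By Lemma A.4, the probability that one of these calls fails is $O(m^6\log^2m)/|\mathbb K|$. This is at most $\delta/2$ when $C_0$ is large enough. Each value $\lambda(\mathcal P)$ is computed in $O(md^{\omega-1})$ operations by (F7).

Finally, $\mathbb K$ has degree $O(\log(m/\delta))$ over $\mathbb F$, and it differs from $\mathbb F$ only when $|\mathbb F|<C_0m^7/\delta$. It can be constructed in $\tilde O(1)$ operations with failure probability at most $\delta/2$, and each operation in it costs $\tilde O(1)$ operations in $\mathbb F$ [23]. Adding the costs and the failure probabilities proves the theorem. ∎
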